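# The Optimal Cost of Checking Distributed Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hübschle-Schneider and Sanders check a distributed aggregation of $w$-bit values with failure probability $\delta$ by sending $O(w\log\frac1\delta)$ bits per processor. We determine the optimal volume for every reduce function that forms a finite abelian group. On finite value sets, this is exactly the class their theorem covers. Consider $p$ processors with shared randomness and $m\ge\log\frac1\delta$ elements each, and let $\delta\le 1/p$. The optimum is $\Theta((r+1)\log\frac1\delta)$ bits, where $r$ is the largest number of prime factors, with multiplicity, of an element order that is at most $\sqrt p$. The leading constant tends to 1 as $r$ grows. For explicitly given groups and $w=O(\log m)$, we also obtain the optimal running time if $\delta\ge m^{-O(1)}$. A fixed, non-uniform table extends this to $\log\frac1\delta\le m^{1-\varepsilon}$. Minimum aggregation of $m$ keys without a certificate needs $\Omega(m)$ bits.

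## 1 Introduction

Data-parallel frameworks spend much of their time aggregating values by key, and a fault in this step can corrupt the result without causing a crash. A *checker* compares the input of the operation with its asserted result. It must accept every correct result, and may accept a wrong one with probability at most $\delta$. To be useful, it should communicate much less than the operation itself.

The main theorem of Hübschle-Schneider and Sanders [1, Theorem 1] provides such a checker. It applies to associative and commutative reduce functions $\oplus$ with
$$x\oplus y\ne x\quad\text{whenever } y\neq0. \tag{1}$$
For $n$ elements on $p$ processing elements (PEs), its running time is
$$O\!\left(\left(\tfrac np+\beta dw\right)\log_d\tfrac1\delta+\alpha\log p\right). \tag{2}$$
Here $w$ is the word size, $d$ is a tuning parameter, and a message of $b$ bits costs $\alpha+\beta b$. Increasing $d$ saves local work at the expense of communication. The authors ask for lower bounds, and whether minimum aggregation can be checked with sublinear communication.

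We replace the factor $dw$ in the communication term by $r+1$, where $r\le\frac12\log p$ is an arithmetic invariant of $\oplus$ and $p$. We then prove that this is optimal for every such $\oplus$ on a finite value set, against checkers with any number of rounds. The lower bound is the main technical contribution. It shows, for example, that machine addition with wrap-around is harder to check than exact integer addition, by a factor of $\Theta(\log p)$ when $\delta\le1/p$.

Table 1 summarizes the communication bounds. Theorem 1 gives the full statement, including local work.

**Table 1.** Bits sent per PE by checkers without a certificate. Here $m=n/p$, $\lambda=\log\frac1\delta$ and $\log p\le\lambda\le m$. The earlier bounds are discussed in Section 3.

| Reduce function | Earlier upper bound | Optimal volume |
|---|---|---|
| Integer sum, count, xor | $O(\lambda)$ | $\Theta(\lambda)$ (known) |
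| Addition modulo $2^w$ | $O(w\lambda)$ [1]; $O(\lambda\log p)$ from [4] | $(\frac12+o(1))\,\lambda\log p$ as $p\to\infty$ |
| Any finite $\oplus$ satisfying (1) | as above | $\Theta((r+1)\lambda)$; $(1+o(1))\,r\lambda$ as $r\to\infty$ |
| Any finite $\oplus$ violating (1), e.g. minimum | | $\Omega(m)$ |

## 2 Preliminaries

There are $p\ge2$ PEs, numbered $1..p$. Each holds $O(m)$ elements of the input and of the asserted result, where $m=n/p\ge2$ is an integer. Lower bounds use $m$ input elements per PE, padded with neutral values. Keys and values have $O(w)$ bits, $w\ge\log n$, and at least $m$ keys are available. Logarithms are binary, and $\lambda:=\log\frac1\delta\ge1$. We write $\|x\|$ for the distance from a real number $x$ to the nearest integer.

**Communication.** Communication is single-ported, and we assume $\alpha\ge\beta\log p$. Pipelining on a binary tree then broadcasts or reduces a $b$-bit vector with $O(\log p)$-bit entries in time $O(\beta b+\alpha\log p)$. Each PE sends at most $b$ bits in a reduction and $2b$ in a broadcast. PE 1 broadcasts the checker's verdict.

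The *volume* $V$ is the maximum number of bits sent by a PE. Receive operations name their sender and block, so timing carries no information. Addresses and message lengths count towards the volume unless they are independent of the input. For fixed random choices, this has two standard consequences:

- Each PE has fewer than $2^{V+1}$ possible sequences of outgoing messages.
- The inputs that produce a given *transcript* of all messages form a Cartesian product, with one factor per PE.

**Hashing.** As in [1], all PEs can evaluate shared random hash functions in constant time.

**Reduce Functions.** Values come from a finite set $G$ with $|G|\ge2$. The operation $\oplus$ on $G$ is associative and commutative and has a neutral element 0. Condition (1) holds exactly when $G$ is a group. Indeed, two multiples $iy$ and $jy$ with $i<j$ must coincide, and (1) then gives $(j-i)y=0$, so $y$ is invertible. The converse is immediate.

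Let $N$ be the exponent of this group, i.e. its largest element order. Then $G$ embeds into $\mathbb Z_N^\ell$ with $\ell=O(w)$. Write $N=q_1\cdots q_s$ with primes $q_1\le\dots\le q_s$, and define
$$r:=\max\{\,l\in0..s : q_1\cdots q_l\le\sqrt p\,\},\qquad M:=q_1\cdots q_r .$$
Xor has $r\le1$, and addition modulo $2^w$ has $r=\lfloor\frac12\log p\rfloor$. Exact integer sums are checked modulo a prime that exceeds $p$ and every possible error, so they have $r=0$.

We call $\oplus$ *explicit* if it takes constant time, the embedding takes time $w^{O(1)}$, and the primes $q_l$ are given.

**Error Vector.** Let $e(x)$ be the aggregate of the input values with key $x$, minus the aggregate of the asserted values with key $x$. As for the checker of [1], the result counts as correct if and only if $e=0$. Thus absent keys have value 0, and we do not test whether the result lists a key twice.

## 3 Related Work

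The checker of [1] hashes keys into $d$ buckets and compares the bucket sums. Lemmas 2 and 3 there also reduce these sums modulo a small random number, which would give volume $O(\lambda)$. This step is not sound. For example, the suggested moduli $9..16$ all divide $720720$, and reduction by an arbitrary modulus does not respect wrap-around. Bound (2) remains valid when the modulus is omitted.

Algebraic fingerprints check integer sums and xor with little communication. Yi et al. [2] developed them for outsourced group-by queries.

The case of a *single key* is the Sum-Equal problem, studied by Nisan [3], Viola [4], and Apon, Katz and Malozemoff [5]. It can be solved with $O(\log(p/\delta))$ bits per player for every modulus ([4]; see [7, Lemma 6]). Repeating such a protocol on $O(\lambda)$ random linear combinations of the keys' values gives volume $O(\lambda\log p)$ for every group. Our bounds show that, with many keys, the product $\lambda\log p$ is sometimes necessary, and they identify when.

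Lower bounds of order $\log p$ per player are known for single sums [4, 5, 6]. Woodruff and Yang [7] prove a direct sum theorem for answering many instances with a prime modulus. It does not apply to a single verdict on all instances. Hosseini, Lovett and Yaroslavtsev [8] turn one-way protocols with $V$-bit messages and sufficiently many players into linear sketches of $O(V\log N)$ bits. The factor $\log N$ lost there is at least the factor $r$ that we determine.

We use several existing ideas. Random scaling followed by rounding comes from [4, 5], and hashing by convolution from [11]. Constant-time unique-neighbour tables go back to Siegel [9]; we use those of Christiani, Pagh and Thorup [10]. The entropy increments in Section 5 follow Kaimanovich and Vershik [12] and entropic sumset theory [13].

## 4 Count and Sum Aggregation

**Theorem 1.** *Let $\oplus$ satisfy (1) on a finite value set, and let $1\le\lambda\le m$.*

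**(a)** *The smallest volume of a checker for $\oplus$-aggregation is*
$$r\lambda\pm O\big(\lambda\log(r+2)+\log p\big).$$
*For $\delta\le1/p$, it is $\Theta((r+1)\lambda)$.*

**(b)** *If $\oplus$ is explicit, then for every $d\in2..m$ there is a checker with running time*
$$O\!\left(\big(m+d\,w^{O(1)}\big)\left\lceil\log_d\tfrac1\delta\right\rceil+\beta(r+1)\lambda+\alpha\log p\right).$$

**(c)** *Every checker needs time $\Omega(T^*)$, where*
$$T^*:=m+\beta(r+1)\lambda+\alpha\log p .$$
*If $\oplus$ is explicit and $w=O(\log m)$, time $O(T^*)$ is achievable for $\lambda=O(\log m)$. For any fixed $\varepsilon\in(0,1)$, it is then also achievable for $\lambda\le m^{1-\varepsilon}$, given a suitable input-independent table of $O(m^{1-\varepsilon/2})$ words.*

This section proves the upper bounds, and Section 5 proves the lower bounds.

The checker first condenses its data locally. A *condensation* with $B$ cells is a random homomorphism from key-indexed vectors to $G^B$ that maps each fixed nonzero vector to zero with probability at most $\delta/2$. The buckets of [1] provide one.

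**Lemma 2.** *Summing the values into $d$ random buckets by key, in $\lceil\log_d\frac2\delta\rceil$ independent rounds, is a condensation.*

*Proof.* Choose $x$ with $e(x)\neq0$, and fix the buckets of all other keys in one round. At most one choice of bucket for $x$ makes all sums zero. So each round fails with probability at most $1/d$. ∎

We never transmit the cells. Instead, the PEs evaluate random linear forms on them and add up only part of each form. For some forms they add approximations, and for the others they add residues modulo small prime powers.

Let $Q:=\min(q_{r+1},p)$, or $Q:=p$ if $r=s$. The definition of $r$ gives
$$q_l\le Q\ \text{ for } l\le r,\qquad \sqrt p\le MQ\le Q^{r+1}. \tag{3}$$
Every prime below $Q$ has the same multiplicity in $M$ as in $N$. Set
$$\Lambda:=(1+\tfrac1p)(\lambda+3),\qquad k(q):=\lceil\Lambda/\log q\rceil,\qquad k:=k(2),\quad g:=k(Q),\quad f:=k(p),$$
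$$\theta:=\frac1{3Q},\qquad P:=\left\lceil12Q\sqrt{p\ln(4p)}\right\rceil,\qquad M_j:=\prod_{l\le r,\ k(q_l)\ge j}q_l .$$
Let $\xi_1,\xi_2,\dots$ be shared independent uniform elements of $\mathbb Z_N$.

> **Algorithm 1.** The checker, as executed by PE $i$.
>
> 1. Condense the local input and the local part of the result, using the same shared condensation. Embed the cells into $\mathbb Z_N^\ell$ and subtract, obtaining $t_i\in\mathbb Z_N^{B\ell}$.
> 2. For $j\in1..k$, compute $y_{ij}:=\sum_u\xi_{j+u}\,t_i[u]\bmod N$.
> 3. *Exact test.* For $j\in g+1..k$, add the $y_{ij}$ over all PEs modulo $M_j$. Reject if a sum is nonzero.
> 4. *Coarse test.* For $j\in1..g$, round $y_{ij}/N$ to an adjacent multiple of $1/P$, randomly, independently and without bias. Add over all PEs modulo 1. *Flag* $j$ if the sum $\sigma$ has $\|\sigma\|>\theta/2$. Broadcast the flags.
> 5. *Fine test.* Take the first $f$ flagged indices $j$, or all of them if there are fewer. Round $y_{ij}/N$ to the nearest multiple of $1/(12pQ)$ and add over all PEs modulo 1. Reject if a sum $\sigma$ has $\|\sigma\|>\theta/8$.
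> 6. Otherwise accept.

Random rounding reduces the required precision from about $1/p$ to about $1/\sqrt p$. The fine test keeps the error one-sided. Write $t=\sum_it_i$ and $y_j=\sum_iy_{ij}$, so that $t$ is the condensed error vector.

**Lemma 3.** *If $t$ has additive order $\nu>1$, then $y_1,\dots,y_k$ are independent and uniform in the subgroup of $\mathbb Z_N$ of order $\nu$.*

*Proof.* Write $t=(N/\nu)t'$ with an integer vector $t'$. Then $t'$ is nonzero modulo every prime $q\mid\nu$. It suffices to show that the homomorphism $\xi\mapsto(\sum_u\xi_{j+u}t'[u])_{j\le k}$ maps onto $\mathbb Z_\nu^k$.

Otherwise its image lies in a subgroup of some prime index $q\mid\nu$, so the map is not onto modulo $q$. But modulo $q$, the rows of its matrix are distinct shifts of a nonzero vector. They are linearly independent, a contradiction. ∎

**Lemma 4.** *Algorithm 1 accepts every correct result, and accepts a wrong one with probability at most $\delta$.*

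*Proof.* The total rounding error in the fine test is at most $p/(24pQ)=\theta/8$. For a correct result all $y_j$ are zero, so no test rejects.

For a wrong result, $t=0$ has probability at most $\delta/2$. Fix a nonzero $t$ of order $\nu$ and a prime $q\mid\nu$, and put $q':=\min(q,Q)$. Call an index $j\le g$ *far* if $\|y_j/N\|\ge\theta$. Call it *noisy* if its total rounding error in the coarse test has absolute value at least $\theta/4$.

**(1) Few indices are noisy.** Given $\xi$, the indices are noisy independently. Each total error is a sum of $p$ independent centred terms with ranges of length $1/P$. By Hoeffding's inequality, an index is noisy with probability at most
$$2\exp\!\big(-2(\theta/4)^2P^2/p\big)\le\eta:=\frac1{8p^2}.$$
As $g\le\Lambda+1$, the probability that at least $f$ indices are noisy is at most $2^g\eta^f\le2^{-\Lambda}\le\delta/4$.

**(2) One far index suffices.** Suppose that fewer than $f$ indices are noisy and that some far index is not noisy. That index is flagged. The fine test examines either all flagged indices or $f$ of them, so it examines a flagged index $j$ that is not noisy. This index has $\|y_j/N\|>\theta/4$, and the fine test rejects.

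**(3) The remaining case is unlikely.** We bound the probability that the exact test passes and every far index is noisy.

By Lemma 3, $y_j/N$ is a uniform multiple of $1/\nu$ modulo 1. If $\nu\le3Q$, then $j$ fails to be far with probability $1/\nu\le1/q$. If $\nu>3Q$, this probability is at most $2\theta+1/\nu\le1/Q$. In both cases it is at most $1/q'$.

If $q<Q$, then for $g<j\le k(q)$ the modulus $M_j$ contains the full power of $q$ in $N$. Hence $y_j\equiv0\pmod{M_j}$ with probability at most $1/q$. If $q\ge Q$, then $k(q')=g$ and we do not use the exact test.

Average first over the rounding and then over the independent $y_j$. Since $q'\le p$, the probability in question is at most
$$\left(\frac1{q'}+\eta\right)^{g}\left(\frac1{q'}\right)^{k(q')-g}\le\left(1+\frac1{8p}\right)^g2^{-\Lambda}\le2^{(\Lambda+1)/(4p)-\Lambda}\le\frac\delta4 .$$
The three failure probabilities add up to at most $\delta$. ∎

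**Lemma 5.** *Algorithm 1 has volume at most $r\lambda+O(\lambda\log(r+2)+\log p)$. For explicit $\oplus$ and $B\le m^{O(1)}$, its running time after condensation is*
$$O\big((B+\lambda)w^{O(1)}+\beta(r+1)\lambda+\alpha\log p\big).$$

*Proof.* By (3), $k(q_l)\ge g$ for $l\le r$. In steps 3 and 4, the number of bits that a PE sends for the reductions is therefore at most
$$
\begin{aligned}
g\lceil\log P\rceil+\sum_{j=g+1}^k\lceil\log M_j\rceil
&\le g\log P+\sum_{l\le r}(k(q_l)-g)\log q_l+k\\
&\le g\log(P/M)+r\Lambda+\log M+k .
\end{aligned}
$$
Again by (3), $P/M=O(Q^2\sqrt{\log p})$ and $\log p\le2(r+1)\log Q$. So $\log(P/M)=O(\log Q+\log(r+2))$. Together with $g\le\Lambda/\log Q+1$, this gives
$$g\log(P/M)=O(\lambda\log(r+2)+\log p).$$
Since $r\le\log p$, we have $r\Lambda=r\lambda+O(\lambda+\log p)$. The flags take $O(\lambda)$ bits. The fine test, padded to exactly $f$ entries, takes $f\lceil\log(12pQ)\rceil=O(\lambda+\log p)$ bits. This proves the volume bound.

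The algorithm uses a constant number of collective operations, which gives the communication time. Step 2 is one convolution, and fast integer multiplication performs it in time $(B+\lambda)w^{O(1)}$. This also bounds the remaining local work. ∎

For very small $\delta$, the rounds of Lemma 2 dominate the local work. We avoid them by detecting errors in few keys deterministically. For errors in many keys, one round suffices.

A function $\Gamma$ that assigns a set of cells to each key is *$K$-unique* if every nonempty set of at most $K$ keys has a cell assigned to exactly one of its members. We use the following case of [10, Theorem 1].

> For constant $c$, a power of two $K\ge2$, and $b+\log K=O(w)$, there is a $K$-unique function on $cb$-bit keys that assigns $4c$ out of $8cK2^b$ cells to each key. It is stored in $O(K2^{2b})$ words and evaluated in constant time.

**Lemma 6.** *Let $w=O(\log m)$ and $\lambda\le m^{1-\varepsilon}$. Given a suitable fixed table of $O(m^{1-\varepsilon/2})$ words, there is a condensation with $O(m^{1-\varepsilon/2})$ cells that takes constant time per element.*

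*Proof.* Let $K$ be the least power of two with $K\ge\lambda+1$. Take a $K$-unique $\Gamma$ with $b=\lceil\frac\varepsilon4\log m\rceil$ and a sufficiently large constant $c$. Add each value to the cells that $\Gamma$ assigns to its key. Also add it to one of $32K$ further buckets, chosen by hashing the key. The time and space bounds follow.

If $e\ne0$ has at most $K$ nonzero entries, some cell of $\Gamma$ receives exactly one of them and is nonzero.

Otherwise select $K$ keys with nonzero entries, and fix the buckets of all other keys. Let $W$ be the set of buckets that are nonzero at this point. If $|W|>K$, one of them stays nonzero. So assume $|W|\le K$, and place the selected keys one at a time. Call a key a *hit* if it lands in $W$ or in the bucket of an earlier selected key. Given the past, this has probability at most $1/16$.

Keys that are not hits land in distinct buckets and make them nonzero. For all buckets to end at zero, each of these buckets must later receive a hit. This requires at least $K/2$ hits, which has probability at most $2^K16^{-K/2}=2^{-K}\le\delta/2$. ∎

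The construction in [10] is randomized and fails with probability at most $2^{-cb}$, a bound that may exceed $\delta$. Lemma 6 therefore fixes a valid table in advance and is non-uniform.

*Proof (Theorem 1, upper bounds).* Lemmas 2, 4 and 5 give (a). They also give (b), because $B$ and $\lambda$ are both $O(d\lceil\log_d\frac1\delta\rceil)$. For (c) with $\lambda=O(\log m)$, choose $d=\lceil\sqrt m\rceil$. For $\lambda\le m^{1-\varepsilon}$, use Lemma 6 in place of Lemma 2. In both cases $(B+\lambda)w^{O(1)}=O(m)$. ∎

## 5 Lower Bounds

We show that each small prime factor of $N$ costs almost $\lambda$ bits per PE. The idea is that soundness forces the transcript to nearly determine a partial sum $S$ from its multiple $qS$. With many PEs, the same must hold for every small multiple of a single PE's input. Applying this once per prime factor shows that the transcript reveals nearly all of that input.

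**Lemma 7.** *Let $\lambda\le m$, and let $D=q_1\cdots q_\rho$ satisfy $6D\le\sqrt p$, where $\rho\ge1$. Then every checker has volume*
$$V\ge\left(1-\frac{6D}{\sqrt p}\right)\rho\lambda-\log p .$$

*Proof.* The group $G$ contains a cyclic subgroup of order $D$. For each prime $q\mid D$, let $C_q$ be its $q$-primary part, and define
$$A:=\bigoplus_{q\mid D}C_q^{\lfloor\lambda/\log q\rfloor}\ \subseteq\ G^{\lfloor\lambda\rfloor},\qquad L:=\log|A|\ge\rho\lambda-\log D .$$
Multiplication by $D$ annihilates $A$. The kernel $A[q]$ of multiplication by $q$ has at most $1/\delta$ elements.

Each PE receives an element of $A$, viewed as values for $\lfloor\lambda\rfloor$ fixed keys. The asserted result is zero. Let $X=(X_1,\dots,X_p)$ be uniform among the tuples in $A^p$ with sum zero. For $T\subseteq1..p$, write $X_T=(X_i)_{i\in T}$ and $S_T=\sum_{i\in T}X_i$.

Let $\Pi$ consist of the random choices and the transcript on $X$, which is always accepting. We write $H'$ and $I'$ for entropy and mutual information conditioned on $\Pi$. An accepting value $\pi$ corresponds to a product set $R_\pi=\prod_iR_{\pi,i}\subseteq A^p$. Let $\omega_\pi$ be the probability of its random choices, divided by $|A|^{p-1}$.

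**(1) Partial sums can be divided by $q$.** We claim that for $\emptyset\ne T\subsetneq1..p$ and every prime $q\mid D$,
$$H'(S_T\mid qS_T)\le1. \tag{4}$$
Let $u_\pi(x)$ count the tuples in $\prod_{i\in T}R_{\pi,i}$ with sum $x$. Let $v_\pi(x)$ count the tuples in $\prod_{i\notin T}R_{\pi,i}$ with sum $-x$. Then
$$\mathbf P[\Pi=\pi,\,S_T=x]=\omega_\pi u_\pi(x)v_\pi(x).$$
Moreover, $\sum_{\pi,x}\omega_\pi u_\pi(x+h)v_\pi(x)$ is the probability of accepting a uniform input with sum $h$. This is 1 for $h=0$ and at most $\delta$ otherwise.

Knowing $qS_T$ is the same as knowing the coset $S_T+A[q]$. On this coset, compare the true conditional distribution with the one proportional to $u_\pi$. The inequalities of Gibbs and Jensen give
$$
\begin{aligned}
H'(S_T\mid qS_T)&\le\mathbf E\log\frac{\sum_{h\in A[q]}u_\Pi(S_T+h)}{u_\Pi(S_T)}\\
&\le\log\sum_{h\in A[q]}\sum_{\pi,x}\omega_\pi u_\pi(x+h)v_\pi(x)\le\log(1+\delta|A[q]|)\le1 .
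\end{aligned}
$$

**(2) Small sets of PEs are nearly independent.** Define
$$\Delta(U):=\sum_{i\in U}H'(X_i)-H'(X_U).$$
Let $z_\pi$ be the number of zero-sum tuples in $R_\pi$. The event $\Pi=\pi$ has probability $\omega_\pi z_\pi$, and given this event, $X$ is uniform on those tuples. Hence
$$\Delta(1..p)\le\mathbf E\log\frac{|R_\Pi|}{z_\Pi}\le\log\sum_\pi\omega_\pi|R_\pi|\le L .$$
The last step holds because the sets $R_\pi$ are disjoint for fixed random choices.

By subadditivity of entropy, the values of $\Delta$ on disjoint sets add up to at most $\Delta(1..p)$. Choose $\lfloor p/u\rfloor$ disjoint sets of size $u\le p$ at random. It follows that a uniformly random set $U$ of size $u$ satisfies
$$\mathbf E\,\Delta(U)\le L/\lfloor p/u\rfloor\le2uL/p. \tag{5}$$

**(3) A large partial sum hides a multiple of one input.** Let $\phi(\tau)\in[0,L]$ be the average of $H'(S_T)$ over all sets $T$ of size $\tau$. By telescoping, some $\tau\in1..\lceil\sqrt p\rceil$ satisfies
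$$\phi(\tau+1)-\phi(\tau)\le L/\sqrt p .$$
Fix an integer $a\in1..D$, and note that $a\tau+1\le2a\sqrt p\le p$. Choose uniformly at random a PE $i$ and disjoint sets $T_1,\dots,T_a$ of size $\tau$ that avoid $i$. Put $T=\bigcup_jT_j$ and $Z_j=S_{T_j}$, and consider
$$W:=S_T+aX_i=\sum_{j=1}^a(Z_j+X_i).$$
For any fixed choice of $i$ and the sets, data processing and subadditivity give
$$I'(X_i;W)\le I'\big(X_i;(Z_j+X_i)_{j\le a}\big)\le\sum_jH'(Z_j+X_i)-H'(Z_1,\dots,Z_a\mid X_i).$$
The chain rule and data processing give
$$
\begin{aligned}
\sum_jH'(Z_j)-H'(Z_1,\dots,Z_a\mid X_i)&=\sum_jI'(Z_j;X_i,Z_1,\dots,Z_{j-1})\\
&\le\sum_jI'(X_{T_j};X_i,X_{T_1},\dots,X_{T_{j-1}})\\
&\le\Delta(T\cup\{i\}).
\end{aligned}
$$
Combining these bounds, averaging, and applying (5), we obtain
$$\mathbf E\,I'(X_i;W)\le a\big(\phi(\tau+1)-\phi(\tau)\big)+\frac{2(a\tau+1)L}p\le\frac{5aL}{\sqrt p}. \tag{6}$$

**(4) The transcript reveals the inputs.** Let $Y=aX_i$, and let $q\mid D$ be prime. Given $W$, the variables $Y$ and $S_T$ determine each other, and $qY$ determines $qS_T$. Therefore
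$$H'(Y\mid qY)=H'(Y\mid qY,W)+I'(Y;W\mid qY)\le H'(S_T\mid qS_T)+I'(X_i;W).$$
For the second term, we used that $qY$ is a function of $Y$, which is a function of $X_i$. By (4) and (6),
$$\frac1p\sum_iH'(aX_i\mid qaX_i)\le1+\frac{5aL}{\sqrt p}.$$
Apply this with $a=q_1\cdots q_{l-1}$ and $q=q_l$ for each $l\in1..\rho$. The conditional entropies telescope because $DX_i=0$, and the values of $a$ add up to at most $D$. Thus
$$\frac1p\sum_iH'(X_i)\le\rho+\frac{5DL}{\sqrt p}.$$
The random choices are independent of $X$, and each allows fewer than $2^{p(V+1)}$ transcripts. So
$$p(V+1)\ge I(X;\Pi)=(p-1)L-H'(X)\ge(p-1)L-\sum_iH'(X_i).$$
This gives $V\ge(1-6D/\sqrt p)L-\rho-1$. The lemma follows from $L\ge\rho\lambda-\log D$ and $\log D+\rho+1\le2\log D+1\le\log p$. ∎

The remaining terms follow from standard arguments.

**Lemma 8.** *For $1\le\lambda\le m$, every checker has volume at least $(\lambda-3)/2$ and running time $\Omega(m+\alpha\log p)$.*

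*Proof.* Fix a nonzero value $\gamma$, and draw $u,v\in\{0,\gamma\}^{\lceil\lambda\rceil}$ independently and uniformly. Give $u$ to PE 1 as input and $v$ to PE 2 as the asserted result. All other values are zero.

For fixed random choices, the messages of these two PEs determine the transcript. Thus $(u,u)$ and $(v,v)$ have the same transcript with probability at least $4^{-(V+1)}$. In that case $(u,v)$ is accepted. But the acceptance probability is at most $\delta+\mathbf P[u=v]\le2\delta$, which proves the volume bound.

Now consider the all-zero instance. Changing any one input value makes the result wrong. So with probability at least $1/2$, that value is read, and its PE reaches PE 1 through a chain of messages before the verdict. In expectation, each PE therefore reads at least $m/2$ values, and at least $(p+1)/2$ PEs reach PE 1, counting PE 1 itself. With single-ported communication, the maximum number of PEs that reach any one PE at most doubles in time $\alpha$. ∎

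*Proof (Theorem 1, lower bounds).* Let $\rho=r-\lceil\log(6r+6)\rceil$. If $\rho\ge1$, then $q_1\cdots q_\rho\le\sqrt p/(6r+6)$, and Lemma 7 gives
$$V\ge(\rho-1)\lambda-\log p .$$
If $\rho\le0$, this inequality is trivial. This proves the first claim of (a).

Using this bound for large $r$ and Lemma 8 for bounded $r$, we obtain $V+\log p=\Omega((r+1)\lambda)$. If $\lambda\ge\log p$, the same two bounds and $V\ge1$ give $V=\Omega((r+1)\lambda)$, which completes (a). Finally, the running time is at least $\beta V$. Together with Lemma 8 and $\alpha\ge\beta\log p$, this proves (c). ∎

## 6 Further Checkers

### 6.1 Permutation and Sorting

Two sequences are permutations of each other if every element has the same count in both. This is a count aggregation, with $r=0$. Sortedness is checked by local comparisons and an exchange between neighbouring PEs, as in [1]. The local work stated there is $O(m\lambda/w)$. Theorem 1(c) removes its dependence on $\delta$.

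**Corollary 9.** *Let $w=O(\log m)$ and $\lambda\le m^{1-\varepsilon}$. Given the table of Lemma 6, permutation and sorting can be checked in time $O(m+\beta\lambda+\alpha\log p)$.*

### 6.2 Minimum and Maximum Aggregation

Condition (1) cannot be weakened. In particular, the answer to the question of [1] about minimum aggregation is negative when communication is measured in bits.

**Theorem 10.** *Let $\oplus$ violate (1) on a finite value set. Without a certificate, checking $\oplus$-aggregation of $m$ keys with $\delta\le1/2$ requires volume $\Omega(m)$. This holds even if every PE knows the asserted result.*

*Proof.* Since $G$ is not a group, some $y\in G$ has no inverse. By finiteness, some positive multiple $z$ of $y$ satisfies $z\oplus z=z$. We have $z\ne0$, since otherwise $y$ would be invertible.

Given sets $E_1,E_2\subseteq1..m$, let PE $i\in\{1,2\}$ hold value 0 for the keys in $E_i$ and value $z$ for the other keys. All other input values are zero. The asserted result assigns $z$ to every key in $1..m$. It is correct exactly when $E_1\cap E_2=\emptyset$.

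Two players can simulate the checker by exchanging the messages of PEs 1 and 2, with each simulating all other PEs. Two repetitions decide set disjointness with error at most $1/4$, using $O(V+1)$ bits. The bounded-error randomized communication complexity of disjointness on $m$ elements is $\Omega(m)$ [14]. ∎

## 7 Conclusions

The communication needed to check an aggregation depends on the algebra of its reduce function. For a finite group, each of the smallest prime factors of the exponent costs about $\log\frac1\delta$ bits per PE, until their product reaches $\sqrt p$. For other reduce functions, checking without a certificate requires linear volume. As a consequence, accumulating integers without overflow makes them asymptotically cheaper to check. Our bounds are asymptotic, and we have not implemented the checker.

**Future Work.** For superpolynomially small $\delta$, our linear bound on local work depends on a fixed table. We do not know how to construct it quickly with failure probability below $\delta$. It also remains open whether the error term $O(\lambda\log(r+2))$ in Theorem 1(a) can be reduced to $O(\lambda)$.
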